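\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand*{\R}{\mathbb R}
\newcommand*{\T}{\mathbb T}
\newcommand*{\M}{\mathbb M}
\newcommand*{\D}{\mathbb D}
\newcommand*{\cA}{\mathcal A}
\newcommand*{\ov}{\overline}
\newcommand*{\la}{\langle}
\newcommand*{\ra}{\rangle}

\begin{document}
\begin{frontmatter}
\title{Optimal recovery of measures and functions of bounded variation from random Fourier transforms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study mean square recovery in $L_2$ of convolution operators on the unit ball of measures on $\R^d$ or $\T^d$. The data are unbiased observations of the Fourier transform, with a variance bound at each frequency and arbitrary dependence between frequencies. We assume that the multiplier and the variance bound are nonzero almost everywhere and that the best linear error is finite. We prove that a linear method is optimal among all methods if and only if the Wiener filter is the mean power spectrum of a random measure from the ball. This happens exactly when the noise level is at least a critical value. The critical value is zero if and only if the variance profile generates a convolution semigroup in the ball. For functions on the line which vanish at $-\infty$ and have variation at most one, and for variance at most $\delta^2$, the error of optimal recovery is $\sqrt{\delta/2}$, and it is attained by a linear filter. For an $L_2$ pulse with unknown position and phase we obtain an exact variational formula for the error, also when linear methods are not optimal.
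\end{abstract}

\begin{keyword}
optimal recovery \sep random functions \sep Fourier transform \sep bounded variation \sep convolution semigroups
\MSC[2020] 41A65 \sep 62C20 \sep 60G35 \sep 42A38
\end{keyword}
\end{frontmatter}

\section{Introduction}

Many problems of recovery from a Fourier transform with a deterministic error have exact solutions, provided the class is defined by a weighted norm of the transform (see \cite{MO}, \cite{Os14}). For random errors with zero mean and bounded variance, exact solutions were obtained by Krivosheev \cite{Kr} for random vectors and by Osipenko \cite{Os} for random functions; see also \cite{MaO}. The class in \cite{Os} is an ellipsoid, and the optimal method is a linear filter of Pinsker's form \cite{Pi}. The lower bound there uses the freedom to change the sign of the transform independently on different frequency intervals.

Measures, functions of bounded variation and monotone functions do not allow such changes. They are also standard examples of the weakness of linear methods. In Gaussian white noise of level $\delta$, the squared minimax error on a total variation ball on an interval has order $\delta^{4/3}$, while linear methods give only $\delta$ \cite{DJ}. So it is natural to ask whether linear methods can remain exactly optimal on these classes for the errors considered in \cite{Os}.

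We answer this question for the unit ball of measures, and hence for classes defined as its images under convolution. Under the nondegeneracy conditions \eqref{as} below, Theorem~\ref{T1} gives a necessary and sufficient condition for a linear method to be optimal. When the condition fails, it gives an explicit better method. Theorem~\ref{T2} shows that the two cases are separated by a critical noise level which does not depend on the operator to be recovered. For functions of bounded variation on the line this level is zero (Theorem~\ref{T4}). Thus no nonlinear method improves on a linear filter, even if the function is known to be a single unit step. Below the critical level we determine the error on the extreme points of the ball for multipliers in $L_2$ (Theorem~\ref{T3}). We do not determine it on the whole ball in that range.

The best linear method itself is of a familiar kind (see \cite{DLM}, \cite{KP}); the difficulty is to compare it with all other methods. Our lower bound comes from unbiased errors which conceal the position of a point mass. It replaces the averaging over signs in \cite{Os} by averaging over translations, as in the Hunt--Stein argument \cite{Ki}. The converse uses a form of compactness modulo translations, an idea which appears, for example, in \cite{MV}. A connection between linearity of optimal estimators and infinite divisibility was found in \cite{AVR} for a scalar Bayesian problem. There it concerns the distribution of the error. Here it concerns the variance as a function of the frequency.

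\section{General setting}

Let $G$ be $\R^d$ or $\T^d=(\R/2\pi\mathbb Z)^d$, and let $\Gamma$ be $\R^d$ or $\mathbb Z^d$, respectively. Integrals over $\mathbb Z^d$ are sums. Denote by $B$ the set of complex Borel measures $\nu$ on $G$ with total variation $\|\nu\|\le1$. It is compact and metrizable in the weak$^*$ topology. The Fourier transform
$$F\nu(t)=\int_Ge^{-it\cdot s}\,d\nu(s)$$
maps $B$ homeomorphically onto a convex weak$^*$ compact set $C\subset L_\infty(\Gamma)$. Let $\Delta_s$ be the unit mass at $s$, and put
$$P_+=\{\Delta_s:s\in G\},\qquad P=\{c\Delta_s:|c|=1,\ s\in G\}.$$

Fix measurable functions $\mu\colon\Gamma\to\mathbb C$ and $\sigma\colon\Gamma\to[0,\infty]$. Throughout we assume that
\begin{equation}\label{as}
\mu\ne0\ \text{ and }\ \sigma>0\ \text{ a.e.},\qquad\int_\Gamma|\mu|^2\min\{1,\sigma\}\,dt<\infty.
\end{equation}
We recover $\Lambda\nu=\mu F\nu$ from observations on the set $\Omega=\{\sigma<\infty\}$. Let $L_0$ denote the Polish space of measurable functions with local convergence in measure. We write $\M$ and $\D$ for expectation and variance, and use jointly measurable versions of random functions. For $\delta>0$ let $Y_\delta(\nu)$ consist of all random elements $y$ of $L_0(\Omega)$ such that
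$$\M y(t)=F\nu(t),\qquad\D y(t)\le\delta^2\sigma(t)\qquad\text{for a.e. }t\in\Omega.$$
No independence is assumed.

A method is a Borel map $\varphi\colon L_0(\Omega)\to L_0(\Gamma)$. It approximates $\Lambda\nu$ by $\mu\varphi(y)$. For a weight $w\ge0$ write $\|f\|_w^2=\int w|f|^2\,dt$, and put $\rho=|\mu|^2$. For $W\subset B$ the error of $\varphi$ and the error of optimal recovery are
\begin{gather*}
e(\Lambda,W,\delta,\varphi)=\sup_{\nu\in W,\ y\in Y_\delta(\nu)}\bigl(\M\|F\nu-\varphi(y)\|_\rho^2\bigr)^{1/2},\\
E(\Lambda,W,\delta)=\inf_\varphi e(\Lambda,W,\delta,\varphi).
\end{gather*}
A method attaining the infimum is optimal.

If $w_1>0$ and $\int_\Omega w_1(1+\sigma)\,dt<\infty$, then all admissible data lie in $L_2(\Omega,w_1)$ almost surely. We call a method linear if, for some such $w_1$ and some $w_2>0$, it acts as a bounded linear operator from $L_2(\Omega,w_1)$ to $L_2(\Gamma,w_2)$. In particular, multiplication by any measurable function is a linear method.

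Put
$$K(t)=K_\delta(t)=\frac1{1+\delta^2\sigma(t)},\qquad L(\delta)=\biggl(\int_\Gamma\rho\,(1-K_\delta)\,dt\biggr)^{1/2}.$$
Both $K$ and $Ky$ are zero outside $\Omega$. The last condition in \eqref{as} is equivalent to $L(\delta)<\infty$. The key object is the set of mean power spectra
$$\cA=\bigl\{\,\M|Fm(\cdot)|^2:\ m\text{ is a random element of }B\,\bigr\}\subset L_\infty(\Gamma).$$
Finally, let $\Pi z$ be the point of $C$ nearest to $z\in L_0(\Gamma)$ with respect to $\|\cdot\|_\rho$. If the distance from $z$ to $C$ is infinite, put $\Pi z=0$.

\begin{theorem}\label{T1}
Assume \eqref{as}, and let $P\subset W\subset B$ and $\delta>0$. The least error of a linear method on $W$ is $L(\delta)$, and it is attained by $\varphi(y)=K_\delta y$. This method is optimal among all methods if and only if $K_\delta\in\cA$. In that case
$$E(\Lambda,W,\delta)=L(\delta).$$
If $K_\delta\notin\cA$, then the error of the method $\varphi(y)=\Pi(K_\delta y)$ is strictly less than $L(\delta)$.
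\end{theorem}

We need two lemmas.

\begin{lemma}\label{L1}
Let $m$ be a random element of $B$, and suppose that $k=\M|Fm|^2$ satisfies $k\ge K$ a.e. Then
$$E^2(\Lambda,P,\delta)\ge\int_\Gamma\rho\,(1-k)\,dt.$$
If $m$ is almost surely a probability measure, the same bound holds for $P_+$.
\end{lemma}

\begin{proof}
The set $U=FP=\{ce^{-it\cdot s}\}$ is a group under multiplication. On an extension of the probability space we construct a random element $v=ce^{-it\cdot S}$ of $U$ such that
\begin{equation}\label{post}
\M(v(t)\mid m)=Fm(t).
\end{equation}
Given $m$, with probability $\|m\|$ draw $S$ from $|m|/\|m\|$ and put $c=(dm/d|m|)(S)$. With the remaining probability put $S=0$ and take $c=\pm1$ with equal probabilities.

For a fixed $u\in U$ consider the random function
\begin{equation}\label{yu}
y_u=\frac{u\,\ov v\,Fm}k\qquad\text{on }\Omega,
\end{equation}
where $k\ge K>0$. By \eqref{post}, $\M(\ov vFm)=k$. Since $|u|=|v|=1$, we obtain
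\begin{equation}\label{var}
\M y_u=u,\qquad\D y_u=\frac1k-1\le\frac1K-1=\delta^2\sigma.
\end{equation}
So $y_u$ is admissible for the measure with transform $u$.

Let $U_T$ be the part of $U$ where $|s|\le T$; on the torus put $U_T=U$. Denote its Haar measure by $|U_T|$. Take any method $\varphi$, with error $e$ on $P$, and let $0<R<T$. We average over $u\in U_T$ and substitute $u=gv$. Since $U_{T-R}U_R\subset U_T$,
\begin{align*}
e^2&\ge\frac1{|U_T|}\M\int_{U_T}\|u-\varphi(u\ov vFm/k)\|_\rho^2\,du\\
&\ge\frac1{|U_T|}\int_{U_{T-R}}\M\bigl(\mathbf 1_{\{v\in U_R\}}\|v-f_g\|_\rho^2\bigr)\,dg,
\end{align*}
where $f_g=\ov g\,\varphi(gFm/k)$. For fixed $g$ the function $f_g$ depends only on $m$. We may assume that $|f_g|\le1$, because projecting its values onto the unit disc does not increase $|v-f_g|$. By \eqref{post},
$$\M|v-f_g|^2\ge\M|v-Fm|^2=1-k.$$
Hence, for every integrable $\rho_1$ with $0\le\rho_1\le\rho$,
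$$e^2\ge\frac{|U_{T-R}|}{|U_T|}\biggl(\int_\Gamma\rho_1(1-k)\,dt-4\,\mathbb P(v\notin U_R)\int_\Gamma\rho_1\,dt\biggr).$$
Let first $T\to\infty$, then $R\to\infty$, and then $\rho_1\uparrow\rho$. This proves the first assertion. If $m$ is a probability measure, then $c=1$, and the same proof works with the group $FP_+$.
\end{proof}

\begin{lemma}\label{L2}
The set $\cA$ is a convex weak$^*$ compact subset of $C$, and it is closed under multiplication.
\end{lemma}

\begin{proof}
Mixtures of random measures give convex combinations. Convolutions of independent random measures give products. Also $|Fm|^2\in C$ for $m\in B$, and $C$ is convex and compact, so $\cA\subset C$. It remains to show that a weak$^*$ limit $k$ of functions $k_n=\M|Fm_n|^2$ belongs to $\cA$. The mass of $m_n$ may escape to infinity, so we consider all translates $\tau_sm_n$ at once.

On the locally compact space $B_0=B\setminus\{0\}$ define the translation invariant measures
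$$\Theta_n(Z)=\int_G\mathbb P(\tau_sm_n\in Z)\,ds.$$
For $f\in C_c(G)$ write $\la m,f\ra=\int f\,dm$ and $q_f(m)=|\la m,\ov f\ra|^2$. By Plancherel's theorem,
\begin{equation}\label{pl}
\int_Gq_f(\tau_sm)\,ds=(2\pi)^{-d}\int_\Gamma|Fm|^2|Ff|^2\,dt.
\end{equation}
Fubini's theorem now gives
\begin{equation}\label{th}
\int\la|m|,|f|\ra\,d\Theta_n\le\|f\|_{L_1},\qquad
\int q_f\,d\Theta_n=(2\pi)^{-d}\int_\Gamma k_n|Ff|^2\,dt.
\end{equation}
The open sets $\{q_f>1\}$ cover $B_0$, and $\Theta_n\{q_f>1\}\le\|f\|_{L_1}$. Therefore a subsequence of $\Theta_n$ converges vaguely to a translation invariant Radon measure $\Theta$ on $B_0$.

Both relations \eqref{th} hold for $\Theta$ and $k$. For the first, this follows from the lower semicontinuity of the integrand. For the second, note that $(q_f-\varepsilon^2)_+$ is continuous with compact support in $B_0$, while
$$0\le q_f(m)-(q_f(m)-\varepsilon^2)_+\le\varepsilon\la|m|,|f|\ra.$$
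The integral of this difference is at most $\varepsilon\|f\|_{L_1}$ for $\Theta$ and for every $\Theta_n$.

Take $\chi\in C_c(G)$ with $\chi\ge0$ and $\int\chi\,ds=1$. The measure $dQ=\la|m|,\chi\ra\,d\Theta$ has mass at most one. Since $\int_G\la|\tau_sm|,\chi\ra\,ds=\|m\|$, the invariance of $\Theta$ and \eqref{pl} yield
\begin{align*}
\int q_f\,d\Theta&=\int_G\int q_f(m)\frac{\la|\tau_sm|,\chi\ra}{\|m\|}\,d\Theta\,ds
=\int\frac1{\|m\|}\int_Gq_f(\tau_{-s}m)\,ds\,dQ\\
&=(2\pi)^{-d}\int_\Gamma\widetilde k\,|Ff|^2\,dt,\qquad\text{where }\ \widetilde k=\int\frac{|Fm|^2}{\|m\|}\,dQ.
\end{align*}
We have $m/\sqrt{\|m\|}\in B$. Assigning the missing mass of $Q$ to the zero measure, we see that $\widetilde k\in\cA$. Finally, $\int(k-\widetilde k)|Ff|^2\,dt=0$ for all $f\in C_c(G)$, and by density for all $f\in L_2(G)$. Thus $k=\widetilde k$ a.e.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T1}]
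1. The lower bound. If $K\in\cA$, then Lemma~\ref{L1} with $k=K$ gives $E(\Lambda,W,\delta)\ge L(\delta)$.

For linear methods this bound holds without any condition on $K$. Let $\varphi$ be linear with error $e$, and put $u_s(t)=e^{-it\cdot s}$. The data $u_s(1\pm\delta\sqrt\sigma)$ with equiprobable signs are admissible for $\Delta_s$. Hence each of the operators $\Phi f=\ov u_s\varphi(u_sf)$ satisfies
\begin{equation}\label{lin}
\frac12\sum_\pm\|1-\Phi(1\pm\delta\sqrt\sigma)\|_\rho^2\le e^2.
\end{equation}
These operators are uniformly bounded. Average them over $|s|\le T$, or over the whole torus, and take a weak operator limit point $\Phi$ as $T\to\infty$. By convexity and lower semicontinuity, \eqref{lin} is preserved.

The limit commutes with multiplication by every $u_s$. By weak$^*$ density of trigonometric polynomials, it commutes with all bounded multipliers. So it is multiplication by a function $\alpha$ which vanishes outside $\Omega$. The left side of \eqref{lin} becomes
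$$\int_{\Gamma\setminus\Omega}\rho\,dt+\int_\Omega\rho\,\bigl(|1-\alpha|^2+\delta^2\sigma|\alpha|^2\bigr)\,dt.$$
Minimizing pointwise in $\alpha$, we obtain $e\ge L(\delta)$.

2. The upper bound. Let $\nu\in B$, $y\in Y_\delta(\nu)$ and $z=Ky$. The functions
$$a=1-|F\nu|^2,\qquad b=K(1-K)-\D z$$
are nonnegative, and
\begin{equation}\label{ab}
\M|F\nu-z|^2=1-K-(1-K)^2a-b,\qquad\M|z|^2=K-K^2a-b.
\end{equation}
By the first identity, the error of the method $Ky$ on $B$ is at most $L(\delta)$.

3. The case $K\notin\cA$. We first check that $\Pi$ is well defined and Borel. The set $C$ is closed under convergence a.e., and $\rho>0$. So $(C-z)\cap L_2(\Gamma,\rho)$ is closed and convex. If it is nonempty, it has a unique element of least norm. By Egorov's theorem, $\|p-z\|_\rho$ is lower semicontinuous on $C\times L_0(\Gamma)$, where $C$ has its weak$^*$ topology. Since $C$ is compact, the distance from $z$ to $C$ is lower semicontinuous too. Thus $\Pi$ has a Borel graph and is a Borel map.

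For admissible data the distance from $z=Ky$ to $C$ is finite almost surely. The projection inequality
$$\|F\nu-\Pi z\|_\rho^2\le\|F\nu-z\|_\rho^2-\|z-\Pi z\|_\rho^2$$
and \eqref{ab} imply that
$$\M\|F\nu-\Pi z\|_\rho^2\le L^2(\delta)-\int_\Gamma\rho\,\bigl((1-K)^2a+b+\M|z-\Pi z|^2\bigr)\,dt.$$
Suppose that the error of $\Pi(Ky)$ on $B$ equals $L(\delta)$. Then the last integral tends to zero for some sequence $\nu_n\in B$, $y_n\in Y_\delta(\nu_n)$. We have $\rho>0$ and $K<1$ a.e. Hence, along a subsequence,
$$a_n\to0,\qquad b_n\to0,\qquad\M|z_n-\Pi z_n|^2\to0\qquad\text{a.e.}$$
The second identity in \eqref{ab} gives $\M|z_n|^2\to K$ a.e. By the triangle inequality in mean square, $\M|\Pi z_n|^2\to K$ a.e. as well. But $\Pi z_n$ is the transform of a random element of $B$, so $\M|\Pi z_n|^2\in\cA$. Bounded convergence and Lemma~\ref{L2} show that $K\in\cA$, a contradiction.
\end{proof}

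Next we describe how the criterion depends on $\delta$. We use the convention $e^{-\infty}=0$.

\begin{theorem}\label{T2}
Assume \eqref{as}. There is $\delta_*\in[0,\infty]$, depending only on $\sigma$, with the following property. For $P\subset W\subset B$ and $\delta>0$, a linear optimal method on $W$ exists if and only if $\delta\ge\delta_*$. Moreover, $\delta_*=0$ if and only if for every $\tau>0$
\begin{equation}\label{sg}
e^{-\tau\sigma}=Fp_\tau\ \text{ a.e.}\quad\text{for some }p_\tau\in B.
\end{equation}
If \eqref{sg} holds with probability measures $p_\tau$, then $E(\Lambda,W,\delta)=L(\delta)$ for all $\delta>0$ and all $W$ with $P_+\subset W\subset B$.
\end{theorem}

\begin{proof}
Let $K_\delta\in\cA$, $\delta'>\delta$ and $\theta=(\delta/\delta')^2$. By Lemma~\ref{L2},
$$K_{\delta'}=\sum_{j=0}^\infty\theta(1-\theta)^jK_\delta^{j+1}\in\cA.$$
By the same lemma, the set $\{\delta:K_\delta\in\cA\}$ is closed in $(0,\infty)$. Together with Theorem~\ref{T1}, this proves the first assertion.

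If $\delta_*=0$, then $(1+\tau\sigma/n)^{-n}\in\cA\subset C$ for every $n$. Letting $n\to\infty$, we get \eqref{sg}. Conversely, assume \eqref{sg}. The map $\tau\mapsto p_\tau$ is weak$^*$ continuous. Let $\zeta$ be an exponential random variable with mean one, and put $m=p_{\delta^2\zeta/2}$. Then
$$\M|Fm|^2=\M e^{-\delta^2\zeta\sigma}=K_\delta,$$
so $\delta_*=0$. The last assertion follows by applying Lemma~\ref{L1} to this $m$.
\end{proof}

In particular, the last assertion applies to the characteristic exponent $\sigma$ of any symmetric L\'evy process, subject to \eqref{as}.

\begin{corollary}\label{C1}
Let $G=\R^d$.
\begin{enumerate}
\item For $\sigma(t)=|t|^{2r}$ we have $\delta_*=0$ if $0<r\le1$, and $\delta_*=\infty$ if $r>1$.
\item For $\sigma(t)=(1+|t|^2)^r$ we have $\delta_*=0$ if $0\le r\le1$, and $0<\delta_*\le\sqrt2$ if $r>1$.
\end{enumerate}
\end{corollary}

\begin{proof}
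For $r=0$ condition \eqref{sg} is obvious. For $0<r\le1$ the function $e^{-\tau\lambda^r}$ is the Laplace transform of a probability measure on $[0,\infty)$. So in both cases $e^{-\tau\sigma}$ is a mixture of Gaussians with total weight at most one, and \eqref{sg} holds.

Let $r>1$. Suppose that $p\in B$ and $Fp(t)=1+o(|t|^2)$ as $t\to0$. Then $p$ is a probability measure, and by Fatou's lemma its second moment is zero. Thus $Fp\equiv1$. It follows that neither $(1+\delta^2|t|^{2r})^{-1}$ nor $e^{-|t|^{2r}}$ belongs to $C$. This completes the first case.

In the second case, suppose that \eqref{sg} holds. Dilations preserve $C$, so we may replace $t$ by $\tau^{-1/(2r)}t$ and let $\tau\to0$. This gives $e^{-|t|^{2r}}\in C$, which is false. Hence $\delta_*>0$.

Finally, $\sigma^{-1/2}$ is the transform of a probability density, the Bessel kernel. For $\delta>1$, the binomial expansion of
$$\sqrt{K_\delta}=\delta^{-1}\sigma^{-1/2}(1+\delta^{-2}\sigma^{-1})^{-1/2}$$
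shows that $\sqrt{K_\delta}$ is the transform of a measure of norm at most $(\delta^2-1)^{-1/2}$. So $K_\delta\in\cA$ for $\delta\ge\sqrt2$.
\end{proof}

\section{Recovery of a pulse with unknown position and phase}

If $\mu\in L_2(\Gamma)$, then $\Lambda P$ consists of the transforms of the functions $cg(\cdot-s)$, where $Fg=\mu$ and $|c|=1$. On this class the bound of Lemma~\ref{L1} is sharp at every noise level.

For $w\in L_1(\Gamma)$, $w\ge0$, and $\|z\|_w<\infty$ put
$$J_w(p,z)=\sup_{u\in FP}\bigl(\|u-p\|_\rho^2-\|u-z\|_w^2\bigr),\qquad p\in C.$$
Let $\varphi_w(y)$ be the minimizer of $J_w(\cdot,Ky)$ on $C$. If $\|Ky\|_w=\infty$, put $\varphi_w(y)=0$.

\begin{theorem}\label{T3}
Assume \eqref{as} and $\mu\in L_2(\Gamma)$. Then for all $\delta>0$
\begin{equation}\label{orb}
E^2(\Lambda,P,\delta)=\max\biggl\{\int_\Gamma|\mu|^2(1-k)\,dt:\ k\in\cA,\ k\ge K_\delta\ \text{a.e.}\biggr\}.
\end{equation}
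Moreover, $E(\Lambda,P,\delta)=\inf_we(\Lambda,P,\delta,\varphi_w)$.
\end{theorem}

\begin{proof}
1. The lower bound. The admissible set in \eqref{orb} contains $k=1$ and is compact by Lemma~\ref{L2}, so the maximum exists. The bound follows from Lemma~\ref{L1}.

2. The upper bound. We use twice the following minimax theorem \cite{Fan}. If a real function is convex and lower semicontinuous in a variable ranging over a compact convex set, and concave in a variable ranging over a convex set, then $\min\sup=\sup\min$.

The function $J_w(\cdot,z)$ is weak$^*$ lower semicontinuous, and $J_w(p,z)-\|p\|_\rho^2$ is convex in $p$. So the minimizer exists and is unique. Also $J_w(p,\cdot)$ is locally Lipschitz with respect to $\|\cdot\|_w$, uniformly in $p$. By strong convexity the minimizer depends continuously on $z$, so $\varphi_w$ is a Borel method.

Let $\pi$ range over finitely supported probability measures on $FP$, and put $p_\pi=\int u\,d\pi\in C$. The minimax theorem gives
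\begin{align*}
\min_{p\in C}J_w(p,z)&=\sup_\pi\min_{p\in C}\int\bigl(\|u-p\|_\rho^2-\|u-z\|_w^2\bigr)\,d\pi(u)\\
&=\sup_\pi\biggl(\int_\Gamma(\rho-w)(1-|p_\pi|^2)\,dt-\|p_\pi-z\|_w^2\biggr)\\
&\le\max_{k\in\cA}\int_\Gamma(\rho-w)(1-k)\,dt=:c(w).
\end{align*}
Thus $\|u-\varphi_w(y)\|_\rho^2\le c(w)+\|u-Ky\|_w^2$ for all $u\in FP$. Taking expectations and using \eqref{ab}, we obtain
$$e^2(\Lambda,P,\delta,\varphi_w)\le\max_{k\in\cA}\int_\Gamma\bigl(\rho\,(1-k)+w\,(k-K)\bigr)\,dt.$$
By Lemma~\ref{L2} and the minimax theorem, the infimum over $w$ may be interchanged with the maximum over $k$. The infimum of $\int w(k-K)\,dt$ is zero if $k\ge K$ a.e., and is $-\infty$ otherwise. This gives the right side of \eqref{orb}.
\end{proof}

For $\mu\in L_2(\Gamma)$ and $\delta<\delta_*$, the squared error on the whole ball is therefore at least the value \eqref{orb} and strictly less than $L^2(\delta)$.

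\section{Recovery of functions of bounded variation and of derivatives}

Let $V$ be the set of functions $x(s)=\nu((-\infty,s])$ on $\R$, where $\nu\in B$. These are the right continuous functions of variation at most one which vanish at $-\infty$. The class $V$ contains all distribution functions, including the unit steps, so its elements need not lie in $L_2(\R)$.

For $t\ne0$ the distributional Fourier transform of $x\in V$ is $Fx(t)=F\nu(t)/(it)$. The space $\operatorname{span}V+L_2(\R)$ contains no nonzero polynomial. So its elements are determined by their transforms at $t\ne0$, and we understand $F^{-1}$ in this sense.

As in \cite{Os}, the data are random functions with
\begin{equation}\label{data}
\M y(t)=Fx(t),\qquad\D y(t)\le\delta^2\qquad\text{a.e.}
\end{equation}
For $W\subset V$ put
$$E(W,\delta)=\inf_\varphi\sup_{x\in W,\ y}\bigl(\M\|x-\varphi(y)\|_{L_2(\R)}^2\bigr)^{1/2}.$$
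Outputs outside $\operatorname{span}V+L_2(\R)$ have infinite error and may be disregarded. Multiplying the data by $it$ and using Plancherel's theorem, we arrive at the general problem with
$$\sigma(t)=t^2,\qquad\mu(t)=\frac1{\sqrt{2\pi}\,it}.$$

\begin{theorem}\label{T4}
Let $W\subset V$ contain all the steps $\mathbf 1_{[s,\infty)}$, $s\in\R$. Then for every $\delta>0$
$$E(W,\delta)=\sqrt{\delta/2},$$
and an optimal method is
$$\varphi(y)=F^{-1}\biggl(\frac{y(t)}{1+\delta^2t^2}\biggr).$$
If $y$ is available only on a bounded interval, the error of optimal recovery is strictly greater than $\sqrt{\delta/2}$.
\end{theorem}

\begin{proof}
Condition \eqref{sg} holds with Gaussian probability measures, and
$$L^2(\delta)=\frac1{2\pi}\int_\R\frac{\delta^2}{1+\delta^2t^2}\,dt=\frac\delta2.$$
The method is defined almost surely, because $KFx\in FV$ and $K(y-Fx)\in L_2(\R)$ almost surely. So the first two assertions follow from Theorem~\ref{T2} and \eqref{ab}.

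Now let the data be restricted to $[-A,A]$, so that $\sigma=\infty$ outside this interval. Let $p(s)=\delta^{-1}e^{-s/\delta}\mathbf 1_{(0,\infty)}(s)$ and $k_0=|Fp|^2=(1+\delta^2t^2)^{-1}$. Choose a real $f_0\in C_c^\infty(0,\infty)$ with $\int pf_0\,ds=1$, and put
$$f=\biggl(\frac{A^2+d^2/ds^2}{A^2+\delta^{-2}}\biggr)^nf_0.$$
Since $p''=\delta^{-2}p$ on $(0,\infty)$, we have $\int pf\,ds=1$. On the other hand, $Ff\to0$ uniformly on $[-A,A]$ as $n\to\infty$. Fix $n$ so large that
$$2t^2|Ff(t)|\le\frac{1-k_0(t)}\delta,\qquad|t|\le A.$$
For small $\varepsilon>0$ the function $p+\varepsilon f''$ is a probability density. Let $m$ be the measure with this density with probability $1-\varepsilon/\delta$, and let $m=\Delta_0$ otherwise. Then $k=\M|Fm|^2$ satisfies
$$k-k_0\ge\frac\varepsilon\delta(1-k_0)-2\varepsilon t^2|Ff|\ge0\qquad\text{on }[-A,A].$$
By Lemma~\ref{L1}, the squared error of optimal recovery is at least
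$$\frac1{2\pi}\int_\R\frac{1-k}{t^2}\,dt=\Bigl(1-\frac\varepsilon\delta\Bigr)\Bigl(\frac\delta2+2\varepsilon-\varepsilon^2\|f'\|_{L_2}^2\Bigr).$$
This exceeds $\delta/2$ when $\varepsilon$ is small.
\end{proof}

Thus an optimal method must use arbitrarily high frequencies. On the Sobolev classes of \cite{Os}, by contrast, a bounded interval of frequencies is enough.

A least favourable error has a simple description. Taking $m=p(s)\,ds$ in \eqref{yu}, we move the step to the left by an exponential random distance with mean $\delta$, and subtract an impulse of area $\delta$ at its new position.

The value $\sqrt{\delta/2}$ does not change if the errors $y-Fx$ are required to be transforms of real functions from $L_2(\R)$. Indeed, replace $m$ by $\Delta_0$ with probability $\eta>0$. Then $k\ge\eta$, and by \eqref{var} the variance in \eqref{data} is at most $\min\{\delta^2,(\eta t^2)^{-1}\}$, which is integrable. The bound of Lemma~\ref{L1} is only multiplied by $1-\eta$.

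We turn to classes which are contained in $L_2(\R)$. For $r>1/2$ put
$$V^r=\{\,x\in L_2(\R):(1+it)^rFx(t)\in C\,\}.$$
For example, $V^1$ is defined by the condition that $x+x'$ is a measure of norm at most one. Let $0\le l<r-1/2$, and let $x^{(l)}$ be the derivative with transform $(it)^lFx(t)$. Denote by $E(D^l,V^r,\delta)$ the error of its optimal recovery in $L_2(\R)$ from the data \eqref{data}. Here
$$\sigma(t)=(1+t^2)^r,\qquad\mu(t)=\frac{(it)^l}{\sqrt{2\pi}\,(1+it)^r}.$$
Theorems~\ref{T1} and~\ref{T2} and Corollary~\ref{C1} give the following result.

\begin{theorem}\label{T5}
Let $r>1/2$ and $0\le l<r-1/2$. There is a number $\delta_*(r)$, with $\delta_*(r)=0$ for $r\le1$ and $0<\delta_*(r)\le\sqrt2$ for $r>1$, such that for positive $\delta\ge\delta_*(r)$
$$E^2(D^l,V^r,\delta)=\frac{\delta^2}{2\pi}\int_\R\frac{|t|^{2l}\,dt}{1+\delta^2(1+t^2)^r},$$
and an optimal method is
$$\varphi(y)=F^{-1}\biggl(\frac{(it)^ly(t)}{1+\delta^2(1+t^2)^r}\biggr).$$
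For $0<\delta<\delta_*(r)$ no linear method is optimal.
\end{theorem}

Condition \eqref{sg} also holds for $\sigma(t)=1+t^2$ on $\mathbb Z$. So for periodic functions with $x+x'\in B$ and data \eqref{data}, the squared error of optimal recovery in $L_2(\T)$ is
$$\frac1{2\pi}\sum_{t\in\mathbb Z}\frac1{t^2+a^2}=\frac{\coth\pi a}{2a},\qquad a=\sqrt{1+\delta^{-2}}.$$
This is asymptotic to $\delta/2$ as $\delta\to0$. Gaussian white noise is admissible in this problem, and for it the order is $\delta^{4/3}$. The advantage of nonlinear methods disappears entirely when only the means and variance bounds of the errors are known.

\section{Recovery of measures from finitely many Fourier coefficients}

Let $G=\T$ and $N\ge1$. Suppose that the coefficients $F\nu(t)$, $|t|\le N$, of a measure $\nu\in B$ are observed without bias and with variance at most $\delta^2$. This corresponds to $\sigma(t)=1$ for $|t|\le N$ and $\sigma(t)=\infty$ for $|t|>N$. Condition \eqref{as} means that $\mu\in\ell_2(\mathbb Z)$ and $\mu$ has no zeros.

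\begin{theorem}\label{T6}
The critical noise level in this problem satisfies
$$\frac4{\pi^2}\ln N\le1+\delta_*^2\le10\ln(2N+1)+15.$$
\end{theorem}

\begin{proof}
1. The lower bound. Here $K_\delta=(1+\delta^2)^{-1}\mathbf 1_{[-N,N]}$. If $K_\delta\in\cA\subset C$, then $1+\delta^2$ is at least the $N$th Lebesgue constant, which is at least $4\pi^{-2}\ln N$.

2. The upper bound. Parametrize the interval $(-N-1,N+1)$ by $t=(N+1)\tanh(\theta/2)$. For $j\in\mathbb Z$ put $b_j(t)=\cos\frac\pi2(\theta-j)$ if $|\theta-j|\le1$, and $b_j(t)=0$ at all other real $t$. Then $\sum_jb_j^2=\mathbf 1_{[-N,N]}$ on $\mathbb Z$. The number $n$ of functions $b_j$ which do not vanish identically on $\mathbb Z$ is at most $2\ln(2N+1)+3$.

On $|\theta-j|\le1$ the derivative $dt/d\theta$ differs from its value at $j$ by a factor of at most $e$. Write $b_j=Ff_j$ on $\R$. The Cauchy--Schwarz inequality with the weight $\lambda^2+s^2$, optimized in $\lambda$, gives the Carlson--Beurling bound
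$$\|f_j\|_{L_1}^2\le\|b_j\|_{L_2}\|b_j'\|_{L_2}\le\frac{e\pi}2<5.$$
Choose one of the $n$ indices $j$ uniformly at random. Let $m$ be the periodization of $\sqrt{n/(1+\delta^2)}\,f_j$. Then $\M|Fm|^2=K_\delta$, and $m\in B$ whenever $1+\delta^2\ge5n$.
\end{proof}

\section{Recovery of solutions of the heat equation}

Let $u$ solve $\partial_\tau u=\nabla^2u$ on $\R^d$ with initial value $u_0$, so that
$$Fu(T,\cdot)(t)=e^{-T|t|^2}Fu_0(t).$$
We recover $u(T,\cdot)$, $T>0$, in the $L_2(\R^d)$ metric from the data \eqref{data} with $x=u_0$. Denote the error of optimal recovery on a class $W$ of initial values by $E(T,W,\delta)$.

We consider the class $V$ for $d=1$ and, for any $d$, the classes
$$V_d^r=\{\,u_0:(1+|t|^2)^{r/2}Fu_0(t)\in C\,\},\qquad r\ge0.$$
The heat kernel multiplies $\mu$ by $e^{-T|t|^2}$ and does not change $\sigma$, so the critical levels are those of Corollary~\ref{C1}. Theorems~\ref{T1} and~\ref{T2} give the following.

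\begin{theorem}\label{T7}
Let $T>0$ and $\delta>0$. If $d=1$ and $W\subset V$ contains all unit steps, then
$$E^2(T,W,\delta)=\frac{\delta^2}{2\pi}\int_\R\frac{e^{-2Tt^2}}{1+\delta^2t^2}\,dt,$$
and the method $F^{-1}\bigl(e^{-Tt^2}y(t)/(1+\delta^2t^2)\bigr)$ is optimal.

If $0\le r\le1$, or if $r>1$ and $\delta\ge\sqrt2$, then for every $d$
$$E^2(T,V_d^r,\delta)=\frac{\delta^2}{(2\pi)^d}\int_{\R^d}\frac{e^{-2T|t|^2}}{1+\delta^2(1+|t|^2)^r}\,dt,$$
and the method $F^{-1}\bigl(e^{-T|t|^2}y(t)/(1+\delta^2(1+|t|^2)^r)\bigr)$ is optimal. If $r>1$ and $\delta$ is less than a positive constant depending only on $r$ and $d$, then no linear method is optimal on $V_d^r$.
\end{theorem}

\end{document}
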